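\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\weakly}{\xrightarrow{d}}
\newcommand{\est}{\hat{\Psi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tail}{\bar{\Phi}}
\newcommand{\normal}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A sharp cost threshold for black-box subsampling confidence intervals when small refits cannot be trusted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With its recommended settings, the cheap subsampling confidence interval refits an estimator on about \(16n\) observations in total, where \(n\) is the sample size. Smaller subsamples cost less, but the estimator may behave differently on them. We determine the least cost when coverage must hold for all estimators that are asymptotically linear at sample sizes between \(\eta n\) and \(n\), with arbitrary behaviour at smaller sizes. We consider confidence levels of at least 95\% and procedures that access the data only through fits of the estimator. The threshold is \(\min(1,2\eta)\,n\) refitted observations. At this cost, an explicit interval has the required coverage. It also attains the asymptotic width of the normal interval with known variance for every asymptotically linear estimator whose standardized remainder vanishes faster than \(1/\log n\). If the budget is reduced by any fixed proportion, no procedure with the required coverage attains this width, even for the mean of normal data and even if the refits are chosen adaptively.
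\end{abstract}

{\it Keywords:} asymptotic linearity; batching; computational lower bound; subsampling.

\section{Introduction}

Resampling is expensive when each fit of an estimator involves machine learning. Building on \citet{lam2022} and \citet{wu1990}, \citet{ohlendorff2025} showed that any fixed number \(B\) of subsamples of size \(m\) gives an asymptotically exact \(t\)-interval for an asymptotically linear estimator, provided that \(m\to\infty\) and \(m/n\) stays away from one. They suggest \(B\geq25\) and \(m\approx0.632n\), report runtimes that are roughly proportional to \(Bm\), and leave a principled choice of \(m\) open. With \(B=25\), the refits process \(15.8n\) observations, and the interval is on average 4--5\% wider than the normal interval with known variance, which we call the oracle interval. We ask how far this cost can be lowered.

For a fixed distribution the question is degenerate, because \(m\) may grow arbitrarily slowly. The reason to keep \(m\) large is that small fits need not resemble the full fit. A nuisance model may fail to converge on a small dataset, or cross-validation may select another learner, and with it another influence function. Suppose that the selected learner changes at some sample size, and that the influence function has standard deviation \(1\) before the change and \(2\) after it. A nominal 95\% interval whose standard error comes from before the change then has coverage near 67\%. Since the location of the change depends on the distribution, this can happen at every \(n\).

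We therefore fix a fraction \(\eta\) and assume asymptotic linearity only at sample sizes between \(\eta n\) and \(n\), along sequences of distributions. Cheap subsampling with \(m\approx\eta n\) is valid under this assumption, but its cost must diverge relative to \(n\) for its width to approach that of the oracle interval. We show that a cost of \(\min(1,2\eta)\,n\) suffices for this, and that it is necessary among procedures that only see fitted values. For \(\eta=0.632\), the answer is one extra pass over the data. The construction uses many small refits about which nothing is assumed, and checks their average against a single large fit. The lower bound shows that no comparable check is possible with a smaller budget.

The closest optimality result is due to \citet{helam2024}. They fix the number of evaluations of the estimator, assume that all evaluations are jointly asymptotically normal, and show that \(t\)-intervals are shortest among homogeneous, asymptotically unbiased intervals. We instead charge each evaluation by its size and allow the small evaluations to be wrong. Other recent methods that need few refits include those of \citet{paul2026} and the \(V\)-fold jackknife of \citet{li2026}. Batching \citep{schmeiser1982} and classical subsampling \citep{politis1994} can have low total cost, but they require the small fits to have the correct limiting distribution. \citet{andrews2010} and \citet{romano2012} study when subsampling is valid uniformly in the distribution. To our knowledge, neither the interval below nor a matching bound on the total cost has appeared before.

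We borrow two ideas. The first is that a single normal observation with unknown variance yields a confidence interval for its mean \citep{abbott1963,blachman1987}. The second is to bound the width at one distribution by imposing coverage at alternatives that are hard to distinguish from it, as in \citet{low1997}. Section~\ref{sec:upper} gives the framework and the new interval, and Section~\ref{sec:lower} gives the lower bound and the resulting threshold. All proofs are in the appendix.

\section{Anchored batching}
\label{sec:upper}

Let \(O_1,\dots,O_n\) be independent observations from a distribution \(P\), and let \(\Psi(P)\) be a real target parameter. We write \(\est_\ell\) for the estimate computed from the first \(\ell\) observations. The estimator may be randomized, for example through its cross-validation folds, as long as each fit uses an independent seed. It is asymptotically linear at \(P\) if
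\begin{equation}
\est_\ell-\Psi(P)=\frac1\ell\sum_{i=1}^{\ell}\phi(O_i)+R_\ell,
\qquad R_\ell=o_P(\ell^{-1/2}),
\label{eq:al}
\end{equation}
where \(\phi\) has mean zero and variance \(\sigma^2\in(0,\infty)\). We measure the standardized remainder by
\[
r_\ell=\inf\{r>0: P(\sqrt\ell\,|R_\ell|>r\sigma)\leq r\},
\]
so that the condition on \(R_\ell\) in \eqref{eq:al} says that \(r_\ell\to0\).

Throughout, we fix \(\eta\in(0,1]\) and \(\alpha\in(0,0.05]\), and put \(m=\lceil\eta n\rceil\). We denote the standard normal distribution function by \(\Phi\), its density by \(\Phi'\), its upper tail by \(\tail\), and its \(1-\alpha/2\) quantile by \(q\). The oracle interval is \(\est_n\pm q\sigma/\sqrt n\).

We call the estimator \emph{\(\eta\)-linear} along a sequence \((P_n)\) if there are functions \(\phi_n\), with mean zero and variance \(\sigma_n^2\in(0,\infty)\) under \(P_n\), such that
\begin{align}
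&\sigma_n^{-2}\,\E_{P_n}\!\left[\phi_n^2\,I(|\phi_n|>\tau\sigma_n\sqrt n)\right]\to0
&&\text{for every }\tau>0, \label{eq:lindeberg}\\
&\frac{\sqrt\ell}{\sigma_n}\left(\est_\ell-\Psi(P_n)-\frac1\ell\sum_{i=1}^\ell\phi_n(O_i)\right)=o_{P_n}(1)
&&\text{for every sequence }m\leq\ell\leq n. \label{eq:linear}
\end{align}
Fits on fewer than \(m\) observations are unrestricted. They may be biased, constant, or without moments.

A \emph{procedure} receives \(n\) and \(\est_n\). It then repeatedly chooses a list of indices and receives the estimate computed from the corresponding observations, and finally it reports an interval \(\mathcal I\). Its choices may be randomized and may depend measurably on earlier answers. Lists may contain repeated indices, so sampling with replacement is included. The procedure has no other access to the data or the estimator. Its \emph{cost} is the total length of its lists, and \(H\) denotes \(\sqrt n\) times the half-width of \(\mathcal I\). A procedure is \emph{\(\eta\)-valid} if
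\[
\liminf_{n\to\infty}P_n(\Psi(P_n)\in\mathcal I)\geq1-\alpha
\]
for every target parameter, every estimator, and every sequence along which the estimator is \(\eta\)-linear. For \(\eta<1\), cheap subsampling with subsample size \(m\) is \(\eta\)-valid at cost \(Bm\), because Lindeberg's theorem, applied given the index sets, yields the same joint normal limit as for fixed \(P\).

To construct our interval, choose an \emph{anchor size} \(\ell\), equal either to \(m\) for all \(n\) or to \(n\) for all \(n\). Take \(N\) disjoint batches of size \(k\) from the first \(\ell\) observations. Let \(\est_{(1)},\dots,\est_{(N)}\) be the batch estimates, let \(\bar\Psi\) be their average, and put
\[
S^2=\frac{k}{N-1}\sum_{j=1}^N(\est_{(j)}-\bar\Psi)^2,
\qquad D=\sqrt\ell\,(\est_\ell-\bar\Psi).
\]
The \emph{anchored batching interval} is the closed interval with endpoints
\begin{equation}
\est_n\pm\frac1{\sqrt n}\left(qS+\frac{|D|}{\alpha}\right).
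\label{eq:interval}
\end{equation}
Its cost is \(Nk\) if \(\ell=n\), and \(m+Nk\) otherwise.

\begin{theorem}
\label{thm:upper}
Let \(N\) and \(k\) be deterministic sequences with \(N\to\infty\), \(Nk\leq\ell\) and \(Nk/\ell\to f\in(0,1]\).
\begin{enumerate}
\item[(i)] The interval \eqref{eq:interval} is \(\eta\)-valid.
\item[(ii)] If the estimator is asymptotically linear at a fixed \(P\) and \(Nr_k\to0\), then
\[
\frac H\sigma\weakly q+\frac1\alpha\sqrt{\frac{1-f}{f}}\;|Z|,\qquad Z\sim\normal(0,1).
\]
In particular, if \(f=1\), its endpoints differ from those of the oracle interval by \(o_P(n^{-1/2})\).
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Take \(\ell=n\) when \(\eta\geq1/2\) and \(\ell=m\) otherwise, and let \(N=\lceil\log n\rceil\) and \(k=\lfloor\ell/N\rfloor\). For large \(n\) the cost is then at most
\[
c_n=\min(n,2m),
\]
and the oracle width is attained whenever \(r_k=o(1/\log k)\). By Markov's inequality, this holds if \(\E|\sqrt kR_k|=O(k^{-\gamma})\) for some \(\gamma>0\), which need not be known. With \(\ell=n\), we may apply part (i) with \(\eta=1\), so coverage requires no assumption on any refit.

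The reason one check suffices is that the batch estimates are independent, however badly they behave. If their spread understates the standard deviation of the full fit, then their average fluctuates less than the anchor does. The standard deviation of \(D\) is therefore at least the amount that is missing. A bias in the batches can shift \(D\), but cannot make it less variable.

The multiplier \(1/\alpha\) is within a factor of about two of the best possible for \(\ell=n\) and \(\alpha=0.05\). Suppose that every batch returns a default value equal to \(\Psi(P_n)+\sigma_n/\sqrt n\). With a multiplier \(C>1\), the limiting error probability is
\[
P(|Z|>C|Z-1|)=\Phi\left(\frac C{C-1}\right)-\Phi\left(\frac C{C+1}\right).
\]
This is the expression from the single-observation problem \citep{blachman1987}, and it exceeds \(0.05\) for \(C\leq9.6\).

\section{A matching lower bound}
\label{sec:lower}

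We now show that the cost \(c_n\) cannot be reduced by any fixed proportion. The proof needs only one estimator, which is a simplified version of a change of learner. Let \(O=(X,V,M)\) and \(\Psi(P)=\E_P[X+V]\). On a list of \(k\) observations, the estimator returns
\begin{equation}
\begin{cases}
\text{the mean of }X+V,&\text{if the observations are distinct and }k\geq\max_i M_i,\\
\text{the mean of }X,&\text{otherwise.}
\end{cases}
\label{eq:switch}
\end{equation}
Under \(P_{\lambda,\beta,M}\), the variables \(X\sim\normal(0,1)\) and \(V\sim\normal(\beta,\lambda^2)\) are independent and \(M\) is constant. The estimator is asymptotically linear at each of these distributions. It is also \(\eta\)-linear along \(P_{\lambda,\beta_n,m}\) for every fixed \(\lambda\) and every sequence \((\beta_n)\). Along such a sequence, dropping \(D\) from \eqref{eq:interval} gives limiting coverage \(2\Phi(q/\sqrt{1+\lambda^2})-1\), which can be arbitrarily small.

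Under \(P_0=P_{0,0,1}\), every fit is a sample mean of standard normal data. Thus \(\sigma=1\), the remainder is zero, and the oracle value of \(H\) is \(q\).

\begin{theorem}
\label{thm:lower}
Let \(\varepsilon\in(0,1)\). Suppose that a procedure is \(\eta\)-valid and that, for all large \(n\), its cost never exceeds \((1-\varepsilon)c_n\). Then, for every \(w\geq1\),
\begin{equation}
\liminf_{n\to\infty}P_0(H>w)\geq\exp(-21w^2/\varepsilon).
\label{eq:lower}
\end{equation}
If its interval is centred at \(\est_n\), then also
\begin{equation}
\liminf_{n\to\infty}P_0\big(H>(1+\varepsilon/4)q\big)\geq\big(q\Phi'(q)\,\varepsilon/9\big)^4.
\label{eq:lowercentred}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Below the threshold, the width therefore exceeds every fixed multiple of the oracle width with nonvanishing probability. The order \(w^2/\varepsilon\) of the exponent in \eqref{eq:lower} is sharp. For \(\varepsilon\leq1/4\), anchored batching with \(N=\lceil\log n\rceil\) and \(k=\lfloor(1-2\varepsilon)\ell/N\rfloor\) respects the budget, and Theorem~\ref{thm:upper} gives
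\[
\lim_{n\to\infty}P_0(H>w)\leq\exp\left(-\frac{\alpha^2w^2}{32\varepsilon}\right),\qquad w\geq2q.
\]

If we allow an arbitrarily small excess width, the threshold can be stated for all asymptotically linear estimators, with no rate condition on the remainder.

\begin{corollary}
\label{cor:threshold}
For \(c>0\), the following statements are equivalent.
\begin{enumerate}
\item[(a)] \(c\geq\min(1,2\eta)\).
\item[(b)] For every \(\delta>0\) there is an \(\eta\)-valid procedure, with cost at most \(cn+2\) for large \(n\), such that
\[
\limsup_{n\to\infty}P\big(H>(1+\delta)q\sigma\big)\leq\delta
\]
for every estimator and every \(P\) at which it is asymptotically linear.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Discussion}

In cheap subsampling, the subsample size determines both the price of a degree of freedom and the sample size at which the estimator must be trusted. Anchored batching separates these roles. The anchor determines what is assumed, while the batch size determines the width. If the estimator is trusted only on at least half of the data, one extra pass is necessary and sufficient for approaching the oracle width, and that pass can be spent without trusting any refit.

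We have taken the cost of a fit to be linear in its size. If a fit of size \(k\) costs \(k^a\) with \(a>1\), the batches cost at most \(N^{1-a}n^a\) in total. With \(\ell=n\), the interval then costs a vanishing fraction of the original fit.

Our results are asymptotic, and we have not studied finite-sample performance. The multiplier \(1/\alpha\) also magnifies the remainder terms in \(D\), so at moderate sample sizes the interval may be wider than the cheap subsampling interval. The constants in Theorem~\ref{thm:lower} are not optimized. Finally, the lower bound does not cover procedures that inspect the observations or use a formula for the influence function.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The discrepancy \(D\) may have any mean and any correlation with the estimation error. We first prove a Gaussian inequality that allows for both, and then reduce the theorem to it.

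\begin{lemma}
\label{lem:gauss}
Let \((Z,U)\) be jointly normal, possibly degenerate, with \(Z\sim\normal(0,1)\) and \(U\sim\normal(\nu,1)\). For every \(d\in[0,1]\),
\[
P\left(|Z|\geq(1-d)q+\frac d\alpha|U|\right)\leq\alpha.
\]
\end{lemma}

\begin{proof}
By changing signs, we may assume that \(\nu\geq0\) and that the correlation \(\rho\) is nonnegative. Put \(a=(1-d)q\), \(\kappa=d/\alpha\), \(d_0=1.5\alpha\) and \(a_0=(1-d_0)q\). Since \(\alpha\leq0.05\), we have \(1-d_0\geq0.925\) and \(a_0\geq1.81\). The function \(x\Phi'(x)\) decreases on \([1,\infty)\), so \(a_0\Phi'(a_0)\leq0.141\). Consequently,
\begin{equation}
\tail(a_0)\leq\frac\alpha2+d_0q\Phi'(a_0)
\leq\alpha\left(\frac12+\frac{1.5\cdot0.141}{0.925}\right)\leq0.729\alpha.
\label{eq:numeric}
\end{equation}

Suppose first that \(d\geq d_0\). Write \(Z=\rho(U-\nu)+\sqrt{1-\rho^2}\,W\), with \(W\) standard normal and independent of \(U\). Then \(Z^2\leq(U-\nu)^2+W^2\). Using \(P(|W|\geq w)\leq e^{-w^2/2}\) for \(w\geq0\), we obtain for \(x\geq0\) and \(v\in\mathbb R\)
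\[
\Phi'(v)\,P(|Z|\geq x\mid U-\nu=v)\leq\Phi'(v)\,e^{-(x^2-v^2)_+/2}\leq\Phi'(x).
\]
Integrating over the value of \(U\) gives
\[
P(|Z|\geq a+\kappa|U|)\leq\int_{\mathbb R}\Phi'(a+\kappa|u|)\,du
=\alpha\,\frac{2\tail((1-d)q)}d.
\]
Because \(\tail\) is convex on \([0,\infty)\), the function \(d\mapsto2\tail((1-d)q)-d\) is convex on \([0,1]\). It is negative at \(d_0\) by \eqref{eq:numeric} and zero at \(1\). This proves the claim for \(d\geq d_0\).

Now let \(d\leq d_0\), so that \(a\geq1.81\). Given \(Z=z\geq a\), the variable \(U\) is normal with variance \(1-\rho^2\) and mean \(\mu=\nu+\rho z\geq1.81\rho\). We claim that
\begin{equation}
P(|U|\leq u\mid Z=z)\leq u,\qquad0\leq u\leq1.
\label{eq:smallball}
\end{equation}
If \(\rho\leq0.6\), the conditional density is at most \(\Phi'(0)/0.8<1/2\), which gives \eqref{eq:smallball}. If \(\rho>0.6\), then \(\mu>1\). For \(\rho=1\) the probability is then zero. For \(\rho<1\), the density increases on \([-u,\mu]\) and has mass at most \(1/2\) there, so the mass of \([-u,u]\) is at most \(u/(\mu+u)\leq u\).

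Let \(T\) be uniform on \((0,1)\). We apply \eqref{eq:smallball} to the upper tail of \(Z\) and discard \(|U|\) in the lower tail. This yields
\[
P(|Z|\geq a+\kappa|U|)\leq g(d):=\tail((1-d)q)+\E\,\tail\big((1-d)q+dT/\alpha\big).
\]
The function \(g\) is convex and \(g(0)=\alpha\). Since \(\tail(a_0+y)\leq e^{-a_0y}\tail(a_0)\) for \(y\geq0\),
\[
g(d_0)\leq\tail(a_0)\left(1+\frac1{1.5a_0}\right)\leq0.729\cdot1.369\,\alpha<\alpha.
\]
Hence \(g\leq\alpha\) on \([0,d_0]\).
\end{proof}

\paragraph{Standardization.}
To prove part (i), fix a sequence \((P_n)\) along which the estimator is \(\eta\)-linear. All probabilities refer to this sequence. Put \(f_n=Nk/\ell\) and
\begin{align*}
\xi_j&=\frac1{\sigma_n\sqrt k}\sum_{i\in\text{batch }j}\phi_n(O_i),
&Y_j&=\frac{\sqrt k}{\sigma_n}\big(\est_{(j)}-\Psi(P_n)\big),\\
Z_n&=\frac1{\sigma_n\sqrt n}\sum_{i=1}^n\phi_n(O_i),
&Z_n'&=\frac1{\sigma_n\sqrt\ell}\sum_{i=1}^\ell\phi_n(O_i).
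\end{align*}
For each \(n\), the pairs \((\xi_j,Y_j)\) are independent and identically distributed, and \(S^2/\sigma_n^2\) is the sample variance of the \(Y_j\). By \eqref{eq:linear},
\begin{equation}
\frac{\sqrt n(\est_n-\Psi(P_n))}{\sigma_n}=Z_n+o_P(1),
\qquad
\frac D{\sigma_n}=Z_n'-\frac1{\sqrt{f_nN}}\sum_{j=1}^NY_j+o_P(1).
\label{eq:standardized}
\end{equation}
Since \(Nk/n\) has a positive limit, \eqref{eq:lindeberg} gives \(N^{-1/2}\sum_j\xi_j\weakly\normal(0,1)\). Each summand has variance \(1/N\to0\), so Feller's converse to Lindeberg's theorem shows that
\begin{equation}
\E\big[\xi_1^2I(|\xi_1|>\tau\sqrt N)\big]\to0\qquad\text{for every }\tau>0.
\label{eq:batchlindeberg}
\end{equation}

It suffices to show that every subsequence has a further subsequence along which the upper limit of the error probability is at most \(\alpha\). We may therefore assume that
\[
u_n=\E\min\{N,(Y_1-Y_2)^2\}
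\]
either tends to infinity or is bounded.

\paragraph{The case \(u_n\to\infty\).}
The inequality of \citet{esseen1968} states that, for independent and identically distributed \(Y_j\), every \(h>0\) and an absolute constant \(C_0\),
\[
\sup_xP\left(x\leq\sum_{j=1}^NY_j\leq x+h\right)
\leq C_0\left(N\,\E\min\{1,(Y_1-Y_2)^2/h^2\}\right)^{-1/2}.
\]
For \(h=\sqrt N\) the right-hand side is \(C_0u_n^{-1/2}\to0\). Thus \(|N^{-1/2}\sum_jY_j|\to\infty\) in probability. Since \(Z_n\) and \(Z_n'\) are tight, \eqref{eq:standardized} shows that the error probability tends to zero.

\paragraph{The case \(u_n\leq K\).}
Let \(Y_j'\) be \(Y_j\) minus a median of its distribution. The symmetrization inequality \(P(|Y_1'|\geq x)\leq2P(|Y_1-Y_2|\geq x)\) gives \(\E\min\{N,(Y_1')^2\}\leq2K\). By \eqref{eq:batchlindeberg}, we can choose \(\tau_n\in(0,1]\) tending to zero so slowly that
\[
\tau_n^2N\to\infty
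\qquad\text{and}\qquad
\E\big[\xi_1^2I(|\xi_1|>\tau_n^2\sqrt N)\big]\to0.
\]
Let \(J=\{j:|Y_j'|>\tau_n\sqrt N\}\) be the set of outlying batches. Then
\begin{equation}
P(1\in J)\leq\frac{2K}{\tau_n^2N}\to0,
\qquad
\E\big[\xi_1^2I(1\in J)\big]\leq o(1)+\tau_n^4N\,P(1\in J)\to0.
\label{eq:outliers}
\end{equation}
In particular, \(|J|/N\to0\) in probability.

Let \(\mathcal G_n\) be the \(\sigma\)-field generated by \(J\) and the pairs \((\xi_j,Y_j)\) with \(j\in J\). Given \(\mathcal G_n\), the pairs \((\xi_j,Y_j')\) with \(j\notin J\) are independent, with the law of \((\xi_1,Y_1')\) given \(1\notin J\). Denote the mean of this law by \((a_n,b_n)\). By \eqref{eq:outliers}, \(a_n\to0\) and the variance of the first coordinate tends to one. The second coordinate has a bounded second moment. Passing to a subsequence, we may assume that the covariance matrix converges to
\[
\Sigma=\begin{pmatrix}1&t\\t&s^2\end{pmatrix},\qquad |t|\leq s.
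\]
Both coordinates satisfy Lindeberg's condition, the first by \eqref{eq:batchlindeberg} and the second because it is bounded by \(\tau_n\sqrt N\). Hence the conditional law, given \(\mathcal G_n\), of
\[
(A_{n1},A_{n2})=\frac1{\sqrt N}\sum_{j\notin J}(\xi_j-a_n,\;Y_j'-b_n)
\]
converges weakly in probability to \(\normal(0,\Sigma)\).

We next account for the outlying batches in the three quantities of interest. First,
\[
\frac1{\sqrt N}\sum_{j=1}^N\xi_j-A_{n1}
=\frac1{\sqrt N}\sum_{j=1}^N\big(\xi_jI(j\in J)+a_nI(j\notin J)\big)=o_P(1),
\]
because the summands on the right are independent, have mean zero, and have variance tending to zero by \eqref{eq:outliers}. Second, \(N^{-1/2}\sum_jY_j-A_{n2}\) is \(\mathcal G_n\)-measurable, so
\[
D/\sigma_n=Z_n'-A_{n2}/\sqrt{f_n}+\nu_n+o_P(1)
\]
for some \(\mathcal G_n\)-measurable \(\nu_n\). Third, with probability tending to one,
\[
\frac{S^2}{\sigma_n^2}\geq\frac1N\min_y\sum_{j\notin J}(Y_j'-y)^2
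=\frac1N\sum_{j\notin J}(Y_j'-b_n)^2-\frac{A_{n2}^2}{N-|J|}=s^2+o_P(1).
\]
The last step uses Chebyshev's inequality, since the first term has conditional variance \(O(\tau_n^2)\).

The observations outside the batches are independent of the batches, and their contributions to \((Z_n,Z_n')\) are jointly asymptotically normal by \eqref{eq:lindeberg}. Along a further subsequence, \(\nu_n\) converges in distribution in the compact space \([-\infty,\infty]\). It follows that
\[
\big(Z_n,\;Z_n'-A_{n2}/\sqrt{f_n},\;\nu_n\big)\weakly(Z,G,\nu),
\]
where \((Z,G)\) is centred normal and independent of \(\nu\), and \(Z\) has variance one. The batches contribute \(\sqrt{f_n}A_{n1}+o_P(1)\) to \(Z_n'\), so
\begin{equation}
d^2:=\operatorname{Var}(G)=1-2t+s^2/f\geq(1-s)^2.
\label{eq:variance}
\end{equation}
Thus \(s\geq(1-d)_+\). By the portmanteau theorem, the upper limit of the error probability is at most
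\[
P\big(|Z|\geq(1-d)_+\,q+|G+\nu|/\alpha\big).
\]
If \(d=0\), this is at most \(P(|Z|\geq q)=\alpha\). If \(d>0\), we condition on \(\nu\). Infinite values contribute nothing, and for finite values we apply Lemma~\ref{lem:gauss} with \(U=(G+\nu)/d\) and with \(\min(d,1)\) in place of \(d\). This proves part (i).

\paragraph{Width.}
In part (ii) we take \(P_n=P\) and \(\phi_n=\phi\). By a union bound, \(\max_j|Y_j-\xi_j|\leq r_k\) with probability at least \(1-Nr_k\to1\). As \(\sqrt Nr_k\to0\), replacing each \(Y_j\) by \(\xi_j\) changes \(S/\sigma\) and \(D/\sigma\) by \(o_P(1)\). The sample variance of the \(\xi_j\) tends to one in probability, by \eqref{eq:batchlindeberg} and the weak law for triangular arrays. By \eqref{eq:standardized} and the central limit theorem, \(D/\sigma\) is asymptotically centred normal with variance \(1/f-1\), which is \eqref{eq:variance} with \(t=s=1\). This proves part (ii). \qed

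\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Fix \(n\) so large that the bound on the cost holds, and apply the procedure to the estimator \eqref{eq:switch}. Let \(\Gamma\) be a positive semidefinite \(n\times n\) matrix with largest eigenvalue at most \(\gamma\). Under \(Q_\lambda\), let every \(M_i\) equal \(m\), let the \(X_i\) be independent standard normal, and let \((V_1,\dots,V_n)\sim\normal(0,\lambda^2\Gamma)\) be independent of them. The answers received by the procedure have the same law under \(Q_0\) as under \(P_0\).

\begin{lemma}
\label{lem:change}
For every \(\lambda>0\) and every event \(E\) determined by the reported interval,
\[
Q_0(E)\geq\big(Q_\lambda(E)/2\big)^{2+2\gamma\lambda^2/\varepsilon}.
\]
\end{lemma}

\begin{proof}
Call a list \emph{large} if it has at least \(m\) entries and no repeated index. Almost surely, the estimator returns the mean of \(X+V\) on large lists and the mean of \(X\) on all others. Since the cost is less than \(2m\), at most one large list is used. If one is used, let \(L\) be its index set and put \(\mathcal A=\{L,L^c\}\). Otherwise put \(\mathcal A=\{\{1,\dots,n\}\}\). Let \(T\) be the set of indices that occur in the other lists. We claim that
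\begin{equation}
|A\setminus T|\geq\varepsilon|A|>0\qquad\text{for every }A\in\mathcal A.
\label{eq:unseen}
\end{equation}
For \(A=L\), this follows from \(|T|\leq2(1-\varepsilon)m-|L|\leq(1-2\varepsilon)|L|\). For the remaining set \(A\), the difference \(A\setminus T\) consists of the indices that occur in no list. There are at least \(\varepsilon n\) of these, because the cost is at most \((1-\varepsilon)n\).

We record a run of the procedure in a transcript. It starts with the random seed of the procedure and \(\sum_{i=1}^n(X_i+V_i)\). For the large list it records \(\sum_{i\in L}(X_i+V_i)\). For any other list it records the individual values \(X_i\) that have not yet been recorded. The transcript determines all choices of the procedure and its interval.

Fix the seed. Each subsequent entry is a linear form in \((X,V)\), chosen from a finite set as a function of the earlier entries. The transcripts thus split into finitely many measurable pieces, one for each possible sequence of forms. The procedure follows a given sequence exactly when the values of those forms lie in the corresponding piece. On that piece, the law of the transcript is therefore the restriction of the normal law of this fixed sequence of forms. We can consequently compute the likelihood ratio on each piece as though \(T\) and \(\mathcal A\) were nonrandom.

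For fixed \(T\) and \(\mathcal A\), an invertible linear map takes the recorded values to \((X_i)_{i\in T}\) and
\[
W_A=\frac1{\sqrt{|A\setminus T|}}\left(\sum_{i\in A\setminus T}X_i+\sum_{i\in A}V_i\right),\qquad A\in\mathcal A.
\]
The vector \(W\) has dimension at most two and is independent of \((X_i)_{i\in T}\), whose law does not depend on \(\lambda\). Its covariance matrix is \(\mathrm{Id}+\lambda^2F\), where \(F\) does not depend on \(\lambda\). By \eqref{eq:unseen}, for every vector \(y\),
\[
0\leq y^\top Fy\leq\gamma\sum_{A\in\mathcal A}y_A^2\frac{|A|}{|A\setminus T|}\leq\frac\gamma\varepsilon\|y\|^2.
\]
Hence the eigenvalues \(x_j\) of \(\lambda^2F\) lie in \([0,x]\), where \(x=\gamma\lambda^2/\varepsilon\). If \(\tilde W_j\) are the coordinates of \(W\) in an orthonormal eigenbasis of \(F\), the likelihood ratio of the transcript under \(Q_\lambda\) relative to \(Q_0\) is
\[
\Lambda_\lambda=\prod_j(1+x_j)^{-1/2}\exp\left(\frac{x_j\tilde W_j^2}{2(1+x_j)}\right).
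\]

Under adaptive choices \(W\) need not be normal, so we bound a moment of \(\Lambda_\lambda\) by comparing it with a second likelihood ratio. Put \(p=(2+2x)/(1+2x)>1\). Since \(x_j\leq x\),
\[
\frac{p\,x_j}{1+x_j}\leq\frac{2x_j}{1+2x_j}
\qquad\text{and}\qquad
\frac{(1+2x_j)^{1/2}}{(1+x_j)^{p/2}}\leq\sqrt2.
\]
There are at most two factors, so \(\Lambda_\lambda^p\leq2\Lambda_{\sqrt2\lambda}\) for every transcript. A likelihood ratio has mean one, and thus \(\E_{Q_0}\Lambda_\lambda^p\leq2\). H\"older's inequality now gives
\[
Q_\lambda(E)\leq2^{1/p}\,Q_0(E)^{1-1/p}\leq2\,Q_0(E)^{1/(2+2x)},
\]
which is the claim.
\end{proof}

To prove \eqref{eq:lower}, take \(\Gamma=\mathrm{Id}+n^{-1}\mathbf 1\mathbf 1^\top\), \(\gamma=2\) and \(\lambda=\sqrt2w\). Then \(Q_\lambda\) arises by drawing \(h\sim\normal(0,1)\) and sampling from \(P_{\lambda,\beta,m}\) with \(\beta=\lambda h/\sqrt n\). For each fixed \(h\), the estimator is \(\eta\)-linear along this sequence and its target is \(\beta\). Validity and Fatou's lemma give
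\[
\liminf_{n\to\infty}Q_\lambda(\beta\in\mathcal I)\geq1-\alpha.
\]
Given all observations and the seed, \(\sqrt n\beta\) is normal with variance \(\lambda^2/2=w^2\). On the event \(H\leq w\), the conditional probability that \(\beta\in\mathcal I\) is therefore at most \(1-2\tail(1)\). It follows that
\[
\liminf_{n\to\infty}Q_\lambda(H>w)\geq2\tail(1)-\alpha>1/4.
\]
By Lemma~\ref{lem:change}, and since \(w^2/\varepsilon\geq1\) and \(10\log8<21\),
\[
\liminf_{n\to\infty}P_0(H>w)\geq8^{-2-8w^2/\varepsilon}\geq\exp(-21w^2/\varepsilon).
\]

To prove \eqref{eq:lowercentred}, take \(\Gamma=\mathrm{Id}\), \(\gamma=1\), \(\lambda^2=\varepsilon\) and \(w=(1+\varepsilon/4)q\). Now \(Q_\lambda\) corresponds to \(P_{\lambda,0,m}\), the target is zero, and \(\sqrt n\est_n\sim\normal(0,1+\varepsilon)\). An interval centred at \(\est_n\) can cover zero only if \(H>w\) or \(\sqrt n|\est_n|\leq w\). From \(\sqrt{1+\varepsilon}\geq1+0.41\varepsilon\) we get \(w/\sqrt{1+\varepsilon}\leq(1-\varepsilon/9)q\). Validity therefore implies
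\[
\liminf_{n\to\infty}Q_\lambda(H>w)\geq2\tail\big((1-\varepsilon/9)q\big)-\alpha\geq2q\Phi'(q)\,\varepsilon/9.
\]
The exponent in Lemma~\ref{lem:change} equals four, and \eqref{eq:lowercentred} follows. \qed

\section{Proof of Corollary~\ref{cor:threshold}}
\label{app:cor}

If \(c<\min(1,2\eta)\), there is an \(\varepsilon\in(0,1)\) with \(cn+2\leq(1-\varepsilon)c_n\) for all large \(n\). By \eqref{eq:lower} with \(w=2q\), statement (b) fails for \(\delta<\exp(-84q^2/\varepsilon)\).

Conversely, assume (a) and fix \(\delta>0\). Choose \(\alpha'<\alpha\) such that the corresponding normal quantile satisfies \(q'<(1+\delta)q\). We use the interval \eqref{eq:interval} with \((\alpha',q')\) in place of \((\alpha,q)\), a fixed number \(N\) of batches, and \(k=\lfloor\ell/N\rfloor\). We take \(\ell=n\) if \(\eta\geq1/2\) and \(\ell=m\) otherwise, so the cost is at most \(cn+2\).

If the estimator is asymptotically linear at \(P\), then \(Y_j-\xi_j=o_P(1)\) for each of the \(N\) batches, and \(f_n\to1\). Hence \(D=o_P(1)\) and
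\[
H/\sigma\weakly q'\sqrt{\chi^2_{N-1}/(N-1)}.
\]
This limit does not depend on the estimator or on \(P\), and it exceeds \((1+\delta)q\) with probability at most \(\delta\) for all large \(N\).

It remains to show that the procedure is \(\eta\)-valid at level \(1-\alpha\) for all large \(N\). Suppose not. Then there are \(N_i\to\infty\) and, for each \(i\), an \(\eta\)-linear sequence along which the error probability with \(N_i\) batches exceeds \(\alpha\) for infinitely many \(n\). From the \(i\)th sequence, choose such a sample size \(n_i>n_{i-1}\), so large that the following hold:
\begin{itemize}
\item \(N_i/\ell\leq1/i\);
\item the expression in \eqref{eq:lindeberg} with \(\tau=1/i\) is at most \(1/i\);
\item the expression in \eqref{eq:linear} exceeds \(1/i\) in absolute value with probability at most \(1/i\), both at the anchor size and at size \(n_i\).
\end{itemize}
Along \((n_i)\) we then have \(N\to\infty\), \(Nk/\ell\to1\), condition \eqref{eq:lindeberg}, and condition \eqref{eq:linear} at both sizes. The proof of Theorem~\ref{thm:upper}(i) uses only these facts, and it applies unchanged when the estimator and the target parameter vary with \(n\). It shows that the upper limit of the error probabilities is at most \(\alpha'<\alpha\), a contradiction. \qed

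\end{document}
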